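\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Matching upper and lower estimates for the error of the sample average approximation method under worst case deterministic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the error in the optimal value of the Sample Average Approximation, for every integrable goal function with countably many decisions, every distribution and every sample size. Up to universal constants, the expected absolute error, maximized over deterministic costs added to the objective, is the least price of a decomposition of the goal function into three parts. The first part is priced by chaining, nonnegative losses by their means, and nonnegative gains by their expected largest sample average. No envelope, entropy, continuity or convexity condition is needed. The result is a one-sided version of the Bednorz--Martynek theorem on empirical processes, and a sharp quantitative counterpart of the Vapnik--Chervonenkis criterion for one-sided convergence. For fixed costs we prove analogous estimates, with the optimality gaps multiplied by a universal constant in the lower one. Under a square integrable envelope we characterize $\sqrt n$-consistency for all bounded costs. For $p$-integrable goal functions we also determine the error under mean upper semideviations of order $p$, up to a factor of order $p$, in the worst case over costs and over weights from $[0,a]$. Finally, we treat divergence risk measures whose conjugate has slopes bounded away from $0$ and $\infty$ on the relevant range.
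\end{abstract}

\textbf{keywords:} Sample Average Approximation, risk averse stochastic program, lower bounds, one-sided empirical process, generic chaining, mean upper semideviations, divergence risk measures.

\section{Introduction}

Let $Z$ be a $d$-dimensional random vector with distribution $P$, and let us look at the stochastic program
\begin{equation}\label{program}
v(c):=\inf_{\theta\in\Theta}\big\{c(\theta)+\E[G(\theta,Z)]\big\}.
\end{equation}
Here $c$ is a deterministic cost, such as the first stage cost of a two stage program, and $G$ is the goal function. We write $G_\theta:=G(\theta,\cdot)$ and $Qg:=\int g\,dQ$. If $P_n$ denotes the empirical measure of independent copies $Z_1,\dots,Z_n$ of $Z$, the \emph{Sample Average Approximation} (SAA, see \cite{SDR}) estimates $v(c)$ by
\begin{equation}\label{saa}
\hat v_n(c):=\inf_{\theta\in\Theta}\big\{c(\theta)+P_nG_\theta\big\}.
\end{equation}

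Kr\"atschmer \cite{Kra} obtained nonasymptotic upper estimates for the error of \eqref{saa} which need no regularity of the paths $G(\cdot,z)$. He carried them over to mean upper semideviations and divergence risk measures. His hypotheses are a square integrable envelope and a finite uniform entropy integral, and the proofs pass through the uniform deviation
\begin{equation}\label{twosided}
\E\Big[\sup_{\theta\in\Theta}\big|(P-P_n)G_\theta\big|\Big].
\end{equation}
Further sufficient conditions may be found in \cite{BT}, \cite{OT} and \cite{NWG}. For convex programs there are estimates which avoid entropy (\cite{GJN}, \cite{LT}). Lower bounds are known in the worst case over certain families of programs \cite{CZMB}, for $\phi$-divergence models \cite{Li}, and for the regret in linear programs \cite{YY}.

Our subject is the question behind these results: which property of a given pair $(G,P)$ determines the error? An estimate through \eqref{twosided} holds for all costs at once, so the quantity it has to be measured against is
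\[
\cE_n(G):=\sup_c\ \E\big[|\hat v_n(c)-v(c)|\big],
\]
where $c$ runs through all real functions on $\Theta$ with $v(c)>-\infty$. The expectation \eqref{twosided} does not give its order, because minimization exploits only those decisions whose cost is underestimated. There are bounded goal functions with $\cE_n(G)=O(n^{-1/2})$ for which \eqref{twosided} equals $1$ for every $n$.

The main result says that, for countable $\Theta$ and integrable $G_\theta$,
\begin{equation}\label{formula}
\cE_n(G)\asymp\inf\Big\{\gamma_n(H)+\sup_\theta PU_\theta+\E\big[\sup_\theta P_nV_\theta\big]\Big\}
\end{equation}
with universal constants. The infimum extends over all decompositions $G_\theta=b_\theta+H_\theta+U_\theta-V_\theta$ with real numbers $b_\theta$ and $U_\theta,V_\theta\ge0$, and $\gamma_n$ is the chaining functional associated with Bernstein's inequality. Thus the error has just three sources: fluctuations which chaining controls, losses $U$ which the sample misses, and gains $V$ which the sample overrepresents. A bound for $\cE_n(G)$, by whatever argument it was found, forces such a decomposition.

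Two earlier theorems are closest to \eqref{formula}. Vapnik and Chervonenkis (\cite{VC}, \cite[Chapters 3 and 16]{Vap}) recognized that consistency of empirical minimization is a one-sided matter. They characterized one-sided uniform convergence of bounded classes by minorants of small entropy. Their criterion is asymptotic and does not identify the size of the error. For the two-sided quantity \eqref{twosided}, the exact order is given by the decomposition theorem of Bednorz and Martynek (\cite{BM}, \cite[Chapters 6 and 11]{Tal}). It had been conjectured by Talagrand, and it was derived from the theorem of Bednorz and Lata{\l}a \cite{BL} by symmetrization. Symmetrization cannot tell $G$ from $-G$, whereas the SAA may be $\sqrt n$-consistent for one of them and inconsistent for the other. Formula \eqref{formula} implies the two-sided theorem, and it gives the minorant criterion a quantitative form which is sharp for every sample size.

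The proof of the lower estimate is self-contained and does not invoke \cite{BL}. Its plan is borrowed from the information theoretic approach to suprema of processes. The use of rate distortion integrals is due to Liu \cite{Liu}. Bounding a supremum from below by an estimation error, integrated over all noise levels, is the idea of Zadik \cite{Zad}, and Cauchy noise was used for Bernoulli processes by Liu and Zadik \cite{LZ}. Three further ingredients serve the present problem. We estimate with a \emph{monotone} loss, so that only the one-sided error appears. We predict at unsampled scenarios, which turns errors on the sample into distances under $P$. Finally, a leave-one-out argument separates gains from losses.

Section \ref{sec:neutral} contains the results in the risk neutral case, including a version for fixed costs. Sections \ref{sec:semi} and \ref{sec:div} deal with mean upper semideviations and divergence risk measures. The longer proofs are collected in Section \ref{sec:proofs}.

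\section{Matching error estimates in the risk neutral case}\label{sec:neutral}

The following assumptions are in force throughout.
\begin{itemize}
\item[(A 1)] $\Theta$ is nonvoid and at most countable.
\item[(A 2)] Each $G_\theta:\R^d\to\R$ is Borel measurable and $P$-integrable.
\end{itemize}
Assumption (A 1) settles measurability. Separability conditions such as (A 3) in \cite{Kra} reduce a given program to this case. All functions on $\R^d$ are understood to be Borel measurable, $\|\cdot\|_2$ is the norm of $L^2(P)$, and $\|\cdot\|_\infty$ is the supremum norm. The letter $C$ denotes universal constants, which may change from line to line. Those produced by our proofs are large, and we do not track them.

Since $\E[\hat v_n(c)]\le v(c)$, we have
\begin{equation}\label{absolute}
\E\big[(v(c)-\hat v_n(c))^+\big]\le\E\big[|\hat v_n(c)-v(c)|\big]\le2\,\E\big[(v(c)-\hat v_n(c))^+\big].
\end{equation}
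Moreover $v(c)-\hat v_n(c)\le\sup_\theta(P-P_n)G_\theta$, with equality for the cost $c(\theta)=-PG_\theta$. Hence
\begin{equation}\label{Dn}
D_n(G)\le\cE_n(G)\le2D_n(G),\quad\text{where }D_n(G):=\E\Big[\sup_\theta\big((P-P_n)G_\theta\big)^+\Big].
\end{equation}

For a family $H=(H_\theta)_{\theta\in\Theta}$ of bounded functions we set
\begin{equation}\label{gamma}
\gamma_n(H):=\inf\ \sup_\theta\sum_{k\ge0}\Big(\sqrt{\frac{2^k}{n}}\,\big\|H^{k+1}_\theta-H^k_\theta\big\|_2+\frac{2^k}{n}\big\|H^{k+1}_\theta-H^k_\theta\big\|_\infty\Big).
\end{equation}
The infimum is taken over all approximations such that $H^0_\theta=0$, $H^k_\theta\to H_\theta$ pointwise, and $\{H^k_\theta\mid\theta\in\Theta\}$ has at most $2^{2^k}$ elements. This is the generic chaining refinement of an entropy integral. Up to a constant it dominates Talagrand's $\gamma_2(H,\|\cdot\|_2)/\sqrt n+\gamma_1(H,\|\cdot\|_\infty)/n$ (see \cite{Tal}).

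By a \emph{decomposition} of $G$ we mean a representation
\begin{equation}\label{decomp}
G_\theta=b_\theta+H_\theta+U_\theta-V_\theta\qquad(\theta\in\Theta)
\end{equation}
with $b_\theta\in\R$, bounded $H_\theta$, and integrable $U_\theta,V_\theta\ge0$. Taking the infimum over all decompositions, we define
\[
K_n(G):=\inf\Big\{\gamma_n(H)+\sup_\theta PU_\theta+\E\big[\sup_\theta P_nV_\theta\big]\Big\}\in[0,\infty].
\]

\begin{theorem}\label{main}
Let (A 1), (A 2) hold, and let $n\in\N$.
\begin{itemize}
\item[1)] $C^{-1}K_n(G)\le\cE_n(G)\le C\,K_n(G)$.
\item[2)] Given real numbers $b_\theta$ and bounded functions $H_\theta$, put $R_\theta:=G_\theta-b_\theta-H_\theta$ and $\Gamma:=\gamma_n(H)+\sup_\theta P|R_\theta|$. Then
\[
\E\big[\sup_\theta P_nR_\theta^-\big]\le C\big(\cE_n(G)+\Gamma\big).
\]
\end{itemize}
\end{theorem}
The proof is completed in Subsection \ref{sub:final}. The infimum of $\Gamma$ over $(b,H)$ is at most $K_n(G)$, because $\sup_\theta PV_\theta\le\E[\sup_\theta P_nV_\theta]$. So by 2) a best decomposition may be found from a deterministic approximation problem. If $(b,H)$ minimizes $\Gamma$ up to a factor $2$, then the choice $U=R^+$, $V=R^-$ attains $K_n(G)$ up to a constant.

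The first consequence is that the route through uniform deviations loses nothing, provided it is applied to a suitable minorant of the goal function.

\begin{corollary}\label{minorant}
Under (A 1), (A 2) the error $\cE_n(G)$ agrees up to universal factors with
\[
\inf\Big\{\sup_\theta P(G_\theta-\underline G_\theta)+\E\big[\sup_\theta|(P-P_n)\underline G_\theta|\big]\ \Big|\ \underline G_\theta\le G_\theta,\ \underline G_\theta\text{ integrable}\Big\}.
\]
\end{corollary}
\begin{proof}
Any minorant satisfies $(P-P_n)G_\theta\le(P-P_n)\underline G_\theta+P(G_\theta-\underline G_\theta)$. Conversely, take $\underline G:=G-U$ from \eqref{decomp}. Then $|(P-P_n)\underline G_\theta|\le|(P-P_n)H_\theta|+PV_\theta+P_nV_\theta$. Now apply Theorem \ref{main} and the chaining bound in Lemma \ref{chaining} below.
\end{proof}

Next we replace the entropy condition in \cite[Theorems 2.2 and 2.5]{Kra} by a condition which is also necessary.

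\begin{corollary}\label{tight}
In addition to (A 1), (A 2) let $|G_\theta|\le\xi$ for all $\theta$, where $0<\tau^2:=P\xi^2<\infty$.
\begin{itemize}
\item[1)] For every cost $c$ with $v(c)>-\infty$ and every $t>0$,
\[
\mathbb P\big(|\hat v_n(c)-v(c)|>CK_n(G)+t\big)\le4\exp\Big(-\frac{nt^2}{24\tau^2}\Big)+\mathbb P\big(P_n\xi^2>2\tau^2\big).
\]
\item[2)] The sequence $\big(\sqrt n\,[\hat v_n(c)-v(c)]\big)_{n\in\N}$ is uniformly tight for every bounded cost $c$ if and only if $\sup_n\sqrt n\,K_n(G)<\infty$.
\end{itemize}
\end{corollary}
For the proof we refer to Subsection \ref{sub:final}.

\begin{example}\label{events}
Let $\Theta=\N$ and $G_\theta=\one_{A_\theta}$, where the sets $A_\theta$ are independent under $P$ with $P(A_\theta)=1/\ln(\theta+2)$. Uniform deviations of such families are studied in \cite{CK}. By the Borel--Cantelli lemma, almost surely infinitely many $A_\theta$ contain the whole sample. So \eqref{twosided} and $D_n(-G)$ equal $1$ for every $n$.

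Now put $G_\theta$ into $H_\theta$ if $\ln(\theta+2)\le\sqrt n$, and into $U_\theta$ otherwise. In \eqref{gamma} each $H_\theta$ may be reached in a single step $k$ with $2^k\le C\ln(\theta+2)$. This gives $K_n(G)\le C/\sqrt n$. Thus the different treatment of losses and gains in $K_n$ is unavoidable.
\end{example}

\begin{remark}
\begin{itemize}
\item[1)] Solving \eqref{decomp} for $(P_n-P)U_\theta$ shows that, in a nearly optimal decomposition, $\E[\sup_\theta P_n(U_\theta+V_\theta)]$ is at most $C$ times \eqref{twosided}. In this way Theorem \ref{main} contains the Bednorz--Martynek theorem for empirical processes.
\item[2)] As in that theorem, one term of $K_n$ is still an expected supremum. It concerns nonnegative functions without centering, so no cancellation is involved. Suprema of this kind are the subject of the theorem of Park and Pham \cite{PP}.
\end{itemize}
\end{remark}

We turn to a single program. Fix a cost $c$ with $v(c)>-\infty$, and denote the optimality gaps by $\Delta(\theta):=c(\theta)+PG_\theta-v(c)$. To weigh the price of a decision against its gap, we need a version of \eqref{gamma} which prices each decision separately. Let $\Theta_o:=\Theta\cup\{o\}$, where $o$ is an extra point at which $G,b,H,U,V$ and $\Delta$ vanish. A \emph{weighted chain} consists of
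\begin{itemize}
\item functions $g_{j,\theta}$ $(j\in\Z,\ \theta\in\Theta_o)$ with $|g_{j,\theta}|\le2^{-j}$ and $g_{j,o}=0$,
\item for each $j$, positive weights $q_j(g)$ of total mass at most $1$ on the set $\{g_{j,\theta}\mid\theta\in\Theta_o\}$,
\end{itemize}
such that for every $\theta\in\Theta_o$
\[
J_n(\theta):=\sum_{j\in\Z}\Big(2^jPg_{j,\theta}^2+\frac{2^{-j}}{n}\ln\frac1{q_j(g_{j,\theta})}\Big)<\infty.
\]
Two different functions cannot both have weight above $1/2$. Therefore
\begin{equation}\label{start}
g_{j,\theta}=0\quad\text{whenever}\quad2^{-j}\ln2>n\big(J_n(\theta)\vee J_n(o)\big),
\end{equation}
and the sum $H_\theta:=\sum_jg_{j,\theta}$ of the chain converges uniformly. For $\kappa>0$ define
\[
K_{n,\kappa}:=\inf\ \E\Big[\sup_{\theta\in\Theta_o}\big\{J_n(\theta)+PU_\theta+P_nV_\theta-\kappa\Delta(\theta)\big\}\Big].
\]
Here the infimum is over weighted chains and decompositions \eqref{decomp} in which $H$ is the sum of the chain.

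\begin{theorem}\label{fixed}
Under (A 1), (A 2), for every $n\in\N$ and every cost $c$ with $v(c)>-\infty$,
\[
C^{-1}K_{n,C}\le\E\big[|\hat v_n(c)-v(c)|\big]\le2K_{n,1}.
\]
\end{theorem}
The proof is given in Subsection \ref{sub:final}.

\begin{remark}
\begin{itemize}
\item[1)] The gaps carry different constants on the two sides. We do not claim that $K_{n,C}$ and $K_{n,1}$ are comparable for every program.
\item[2)] Remark 2.4 in \cite{Kra} contrasts entropy estimates with the dimension free estimates of \cite{GJN}. The functional $K_{n,1}$ accounts for both effects. Let $c=0$ and $\Theta\subseteq\R^m$, and let $\theta^*$ be optimal. Suppose that $G_\theta\ge A_\theta:=G_{\theta^*}+\langle\nabla,\theta-\theta^*\rangle$ for a vector field $\nabla$ with $\langle P\nabla,\theta-\theta^*\rangle\ge0$, as in convex programs. Then $P(G_\theta-A_\theta)\le\Delta(\theta)$, so $G_\theta-A_\theta$ may be added to $U_\theta$ at no charge. Theorem \ref{fixed}, applied to $A$ with the cost $-PA_\theta$, yields
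\[
K_{n,1}\le C\,D_n(A)\le C\big(\|G_{\theta^*}\|_2+\operatorname{diam}(\Theta)\,(P|\nabla|^2)^{1/2}\big)/\sqrt n .
\]
\end{itemize}
\end{remark}

\section{Matching error estimates under mean upper semideviations}\label{sec:semi}

The link to risk averse programs is the following consequence of Theorem \ref{main}. Let $\Psi$ be the set of all nondecreasing $1$-Lipschitz functions $\psi:\R\to\R$ which are convex or concave. Suprema over $\Psi$ may be restricted to a countable subset which is dense for locally uniform convergence, so they are measurable.

\begin{proposition}\label{transform}
There is a universal constant $C_0$ such that under (A 1), (A 2)
\[
\E\Big[\sup_{\theta\in\Theta}\ \sup_{\psi\in\Psi}\,(P-P_n)\psi(G_\theta)\Big]\le C_0\,D_n(G).
\]
\end{proposition}
\begin{proof}
Take a decomposition \eqref{decomp}. As $\Psi$ is invariant under shifts of the argument, we may suppose $b_\theta=0$. Then $\psi(H_\theta)-V_\theta\le\psi(G_\theta)\le\psi(H_\theta)+U_\theta$, whence
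\[
(P-P_n)\psi(G_\theta)\le(P-P_n)\psi(H_\theta)+PU_\theta+P_nV_\theta.
\]
By Lemma \ref{chaining} the expectation in question is at most $CK_n(G)$. Theorem \ref{main} and \eqref{Dn} finish the proof.
\end{proof}
The transformation $\psi$ may depend on the decision and on the sample, and no moment beyond the first is needed.

For $p\in[1,\infty[$ and $a\in[0,1]$ consider the mean upper semideviation
\[
\rho_{p,a}(X):=\E[X]+a\,\big\|(X-\E[X])^+\big\|_p.
\]
Let $\cE_n^{p,a}(G)$ be defined like $\cE_n(G)$, with the expectations under $P$ and $P_n$ replaced by $\rho_{p,a}$ under $P$ and $P_n$. If $G_\theta\in L^p(P)$, we put
\[
Y_\theta:=(G_\theta-PG_\theta)^+,\quad s_\theta:=(PY_\theta^p)^{1/p},\quad N_\theta:=\frac{Y_\theta^p}{p\,s_\theta^{p-1}},\quad G^{p,a}_\theta:=G_\theta+aN_\theta,
\]
with $N_\theta:=0$ if $s_\theta=0$. The semideviations $s_\theta$ may be arbitrarily small.

\begin{theorem}\label{semi}
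Let (A 1), (A 2) hold with $G_\theta\in L^p(P)$ for all $\theta$. Then for $a\in]0,1]$ and $n\in\N$
\[
C^{-1}K_n(G^{p,a})\le\sup_{0\le a'\le a}\cE_n^{p,a'}(G)\le C\,p\,K_n(G^{p,a}).
\]
If $a\le1/(2C_0)$, the supremum may be replaced by $\cE_n^{p,a}(G)$.
\end{theorem}
\begin{proof}
Constants may be moved into the cost, so we assume $PG_\theta=0$. If $s_\theta=0$, then $G_\theta=0$ almost surely, and all errors for this $\theta$ vanish. Otherwise put
\[
x_\theta:=(P-P_n)G_\theta,\qquad y_\theta:=(P-P_n)N_\theta,\qquad\hat s_\theta:=(P_nY_\theta^p)^{1/p}.
\]
The true risk of $G_\theta$ minus its empirical risk is
\[
e_\theta=x_\theta+a'\big(s_\theta-\|(G_\theta+x_\theta)^+\|_{L^p(P_n)}\big).
\]
The norm in this formula lies between $\hat s_\theta-x_\theta^-$ and $\hat s_\theta+x_\theta^+$. From $y_\theta=(s_\theta^p-\hat s_\theta^p)/(ps_\theta^{p-1})$ we get $y_\theta\le s_\theta-\hat s_\theta\le p\,y_\theta^+$. Consequently
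\begin{equation}\label{sandwich}
x_\theta+a'y_\theta-a'x_\theta^+\le e_\theta\le x_\theta^++a'p\,y_\theta^+.
\end{equation}

The map $u\mapsto u+a(u^+)^p/(ps_\theta^{p-1})$ is convex with slopes at least $1$. Its inverse $\chi_\theta$ and the function $\mathrm{id}-\chi_\theta$ therefore belong to $\Psi$. They transform $G^{p,a}_\theta$ into $G_\theta$ and $aN_\theta$ respectively. By Proposition \ref{transform},
\begin{equation}\label{parts}
D_n(G)\vee D_n(aN)\le C_0D_n(G^{p,a}).
\end{equation}

For any cost, the SAA value falls below the true value by at most $\sup_\theta e_\theta^+$. By \eqref{sandwich} this has expectation at most $D_n(G)+pD_n(aN)$. The SAA value exceeds the true value by at most $e_\theta^-+\delta$, where $\theta$ is a fixed $\delta$-optimal decision. Here $e_\theta^-\le x_\theta^-+ay_\theta^-$, and $x_\theta,y_\theta$ are centered, so $\E[e_\theta^-]\le D_n(G)+D_n(aN)$. The upper estimate follows from \eqref{parts} and Theorem \ref{main}.

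For the lower estimate take $a'=a$ and the cost $c(\theta)=-\rho_{p,a}(G_\theta(Z))$. This shows $\cE_n^{p,a}(G)\ge\E[\sup_\theta e_\theta^+]$, and \eqref{sandwich} gives
\[
D_n(G^{p,a})\le\cE_n^{p,a}(G)+aD_n(G).
\]
Since $D_n(G)\le\cE_n^{p,0}(G)$, Theorem \ref{main} applies again. If $a\le1/(2C_0)$, the term $aD_n(G)$ may be absorbed by \eqref{parts}. This is done first for finite subsets of $\Theta$, where $D_n$ is finite, and then in general by monotone convergence.
\end{proof}

\begin{remark}
The passage from $G$ to $G^{p,a}$ may change the rate. Let $Z$ be uniform on $[0,1]$, let $\Theta=\{0\}\cup\{2^{-k}\mid k\in\N\}$, and let $G_\theta=\one_{[0,\theta]}-\rho_{p,a}(\one_{[0,\theta]}(Z))$. The optimal value is $0$. For $n=2^k$ the sample misses $[0,1/n]$ with probability at least $1/4$, and then the SAA value is at most $-a\,n^{-1/p}/2$. The class is bounded and has polynomial uniform covering numbers. So the $\sqrt n$-tightness asserted in \cite[Theorem 3.5, 2)]{Kra} needs an additional hypothesis when $p>2$.
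\end{remark}

\section{Matching error estimates under divergence risk measures}\label{sec:div}

Let $\Phi^*:\R\to\R$ be nondecreasing and convex, and suppose that $\Phi^*(y)-y$ attains its minimum at some $y_0$. This covers the conjugates of the divergence functions in \cite{Kra}. We use the representation of divergence risk measures as optimized certainty equivalents (\cite{BTe}),
\[
\rho^\Phi(X):=\inf_{x\in\R}\E\big[\Phi^*(X+x)-x\big],
\]
and we add the following assumption.
\begin{itemize}
\item[(A 3)] $\Phi^*(G_\theta+x)$ is $P$-integrable for all $\theta\in\Theta$ and $x\in\R$.
\end{itemize}
By continuity $x$ may be restricted to $\mathbb Q$. The risk averse program and its SAA are then a risk neutral program on $\Theta\times\mathbb Q$ and its SAA. Hence Theorem \ref{fixed} applies as it stands, with no compactification. The next result describes the error in terms of $G$ itself. We write $\cE_n^\Phi(G)$ for the analogue of $\cE_n(G)$ under $\rho^\Phi$.

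\begin{theorem}\label{div}
Let (A 1)--(A 3) hold. Let $B\in]0,\infty]$ bound the oscillation $\sup G_\theta-\inf G_\theta$ for every $\theta$, and put $I:=\{y\in\R\mid|y-y_0|\le B\}$.
\begin{itemize}
\item[1)] If the slopes of $\Phi^*$ on $I$ are at most $\beta<\infty$, then $\cE_n^\Phi(G)\le C\beta K_n(G)$.
\item[2)] If the slopes of $\Phi^*$ on $I$ are at least $\alpha>0$, then $\cE_n^\Phi(G)\ge C^{-1}\alpha K_n(G)$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $\Phi^*(y)-y$ is nonincreasing to the left of $y_0$ and nondecreasing to the right. So for $B<\infty$, under any distribution, the minimization may be restricted to $x\in[y_0-\sup G_\theta,\,y_0-\inf G_\theta]$. Then $G_\theta+x$ takes values in $I$. We keep this restriction and continue $\Phi^*|_I$ affinely to a convex function on $\R$ with the same slope bounds.

Let $e_\theta$ be the true risk of $G_\theta$ minus its empirical risk. If $x_\theta$ and $\hat x_\theta$ are $\delta$-minimizers under $P$ and $P_n$, then
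\[
(P-P_n)\Phi^*(G_\theta+x_\theta)-\delta\le e_\theta\le(P-P_n)\Phi^*(G_\theta+\hat x_\theta)+\delta.
\]
The argument for \eqref{Dn} shows that $\cE_n^\Phi(G)$ lies between $\E[\sup_\theta e_\theta^+]$ and twice this number. In case 1) we have $\Phi^*(\cdot+\hat x_\theta)/\beta\in\Psi$, so $\cE_n^\Phi(G)\le2C_0\beta D_n(G)$. In case 2) we have $\alpha(\Phi^*)^{-1}\in\Psi$. Proposition \ref{transform}, applied to the functions $\Phi^*(G_\theta+x_\theta)$, gives $\alpha D_n(G)\le C_0(\cE_n^\Phi(G)+\delta)$. Let $\delta\to0$ and use Theorem \ref{main}.
\end{proof}

\begin{example}
For $u\in]0,1[$ and $\lambda\in[0,1[$ the function $\Phi^*(y)=\lambda y+(1-\lambda)y^+/(1-u)$ yields the mixture of the expectation, with weight $\lambda$, and the Average Value at Risk at level $u$. If $\lambda>0$, the error has the order $K_n(G)$ for every integrable goal function, with constants depending on $\lambda$ and $u$. For $\lambda=0$ Theorem \ref{div} gives only the upper estimate. For the entropic risk measure, $\Phi^*(y)=e^y-1$, and $B<\infty$ we may take $\alpha=e^{-B}$ and $\beta=e^B$.
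\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Upper estimates for chains}

\begin{lemma}\label{chaining}
For every family $H$ of bounded functions,
\[
\E\Big[\sup_\theta\sup_{\psi\in\Psi}|(P-P_n)\psi(H_\theta)|\Big]\le C\gamma_n(H).
\]
\end{lemma}
\begin{proof}
For bounded $h,h'$ put $g:=h-h'$ and $X(h,h'):=\sup_\psi|(P-P_n)(\psi(h)-\psi(h'))|$. With $\psi'$ the right derivative,
\[
\psi(h)-\psi(h')=\int_0^1\!\!\int_0^1g\,\one\{\psi'(h'+sg)>t\}\,dt\,ds.
\]
Each set $\{\psi'>t\}$ is a half-line, possibly void or all of $\R$. Hence $X(h,h')$ is at most the integral over $s$ of $\sup_I|(P-P_n)(g\,\one\{h'+sg\in I\})|$, where $I$ runs through the half-lines.

Fix $s$ and symmetrize with independent signs $\epsilon_i$. Given the sample, the resulting sums are partial sums of the $\epsilon_ig(Z_i)$, taken in increasing or decreasing order of $(h'+sg)(Z_i)$. By L\'evy's maximal inequality and Bernstein's inequality, for $q\ge2$,
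\[
\E\big[X(h,h')^q\big]^{1/q}\le C\,\E\Big[\Big|\frac1n\sum_i\epsilon_ig(Z_i)\Big|^q\Big]^{1/q}\le C\Big(\sqrt{\frac qn}\,\|g\|_2+\frac qn\|g\|_\infty\Big).
\]

Take approximations as in \eqref{gamma} with finite sums. At step $k$ there are at most $2^{2^{k+2}}$ pairs $(H^{k+1}_\theta,H^k_\theta)$. Apply Markov's inequality with $q=2^{k+3}$. For $u\ge2$, outside an event of probability at most $\sum_k(2/u^2)^{2^{k+2}}\le32u^{-8}$, every $X(H^{k+1}_\theta,H^k_\theta)$ is at most $Cu$ times the corresponding summand in \eqref{gamma}. Sum over $k$ and integrate over $u$.
\end{proof}

\begin{lemma}\label{weighted}
If $H$ is the sum of a weighted chain, then
\begin{itemize}
\item[1)] $\E\big[\sup_{\theta\in\Theta_o}\{\pm(P-P_n)H_\theta-J_n(\theta)\}\big]\le0$ for either sign,
\item[2)] $\gamma_n(H)\le C\sup_{\theta\in\Theta_o}J_n(\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
1) Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E[\exp(\pm n2^j(P-P_n)g)]\le\exp(n4^jPg^2)$ if $|g|\le2^{-j}$. Let $S_j$ be the supremum of
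\[
\pm(P-P_n)g-2^jPg^2-\frac{2^{-j}}n\ln\frac1{q_j(g)}
\]
over the functions $g$ of level $j$. Then $\E[\exp(n2^jS_j)]\le\sum_gq_j(g)\le1$, so $\E[S_j]\le0$. The choice $g=0$ bounds the $S_j$ from below by a summable deterministic sequence. Thus $\E[\sum_jS_j]\le0$, and $\sum_jS_j$ dominates the supremum in 1).

2) Let $nJ_n\le A$ on $\Theta_o$ with $A>0$, and let $j_0$ be the least integer with $2^{-j_0}\le2A$. By \eqref{start} all levels below $j_0$ vanish. To the string $(g_{j_0,\theta},\dots,g_{j,\theta})$ assign the length
\[
\lambda_j(\theta):=\sum_{l=j_0}^j\Big(1+\log_2\frac1{q_l(g_{l,\theta})}\Big)\ge1.
\]
The sum of $2^{-\lambda}$ over all distinct nonvoid strings is at most $1$. Let $H^k_\theta$ be the sum of those $g_{j,\theta}$, $j\ge j_0$, for which $\lambda_j(\theta)\le2^k-1$. Then $H^0_\theta=0$, and $H^k$ takes at most $1+2^{2^k-1}\le2^{2^k}$ values. If $g_{j,\theta}$ enters at the step from $k$ to $k+1$, then $2^k\le2\lambda_j(\theta)$. So the series in \eqref{gamma} is at most
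\[
\sum_{j\ge j_0}\Big(\sqrt{\frac{2\lambda_j(\theta)}n}\,\|g_{j,\theta}\|_2+\frac{2\lambda_j(\theta)}n2^{-j}\Big)\le\sum_{j\ge j_0}\Big(2^jPg_{j,\theta}^2+\frac3n2^{-j}\lambda_j(\theta)\Big).
\]
Changing the order of summation gives $\sum_j2^{-j}\lambda_j(\theta)\le8A+2A/\ln2$, which proves 2).
\end{proof}

\subsection{The lower estimate for finitely many decisions}

In this and the next subsection, $f_\theta$ $(\theta\in\Theta_o)$ are integrable functions with $Pf_\theta=0$ and $f_o=0$. Moreover $w:\Theta_o\to]0,\infty[$ is minimal at $o$, and
\begin{equation}\label{hyp}
\E\Big[\sup_{\theta\in\Theta_o}\{-P_nf_\theta-w(\theta)\}\Big]\le0.
\end{equation}
This implies
\begin{equation}\label{thin}
\E\Big[\sup_{\theta\in\Theta_o}\Big\{-\sum_{i=1}^nt_if_\theta(Z_i)-nw(\theta)\Big\}\Big]\le0\quad\text{for }t\in[0,1]^n.
\end{equation}
Indeed, for $t\in\{0,1\}^n$ apply Jensen's inequality conditionally on the $Z_i$ with $t_i=1$. The general case follows by convexity in $t$.

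Fix a finite nonvoid ordered set $F\subseteq\Theta_o$ and a probability $\mu$ on $F$. Let $T$ have distribution $\mu$, and let $\zeta_1,\dots,\zeta_n$ be standard Cauchy variables, with $T$, the $\zeta_i$ and the $Z_i$ all independent. At noise level $\sigma>0$ we observe the pairs $(Z_i,X_i)$, where
\[
X_i:=f_T(Z_i)-\sigma\zeta_i.
\]
Let $\ell$ be the convex $C^1$ function which vanishes on $]-\infty,-3]$ and has $\ell''=\frac16\one_{[-3,3]}$. Note that $0\le\ell'\le1$. We estimate $T$ by the first minimizer $\hat\theta_\sigma\in F$ of
\begin{equation}\label{estimator}
\theta\mapsto\sigma\sum_{i=1}^n\ell\Big(\frac{f_\theta(Z_i)-X_i}\sigma\Big)+nw(\theta).
\end{equation}
This is a symmetric Borel function of the observed pairs. Put
\[
\delta_i:=\frac{(f_{\hat\theta_\sigma}-f_T)(Z_i)}\sigma,\qquad\err(\sigma):=n\,\E\big[(\delta_n^2\wedge1)\one\{|\zeta_n|\le2\}\big].
\]

\begin{lemma}\label{area}
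$\int_0^\infty\err(\sigma)\,d\sigma\le12\,n\,\E[w(T)]$.
\end{lemma}
\begin{proof}
For fixed $T$, $Z_i$ and $\zeta_i$ consider
\[
M(\sigma):=\max_{\theta\in F}\Big\{\sigma\sum_{i=1}^n\Big[\ell(\zeta_i)-\ell\Big(\zeta_i+\frac{(f_\theta-f_T)(Z_i)}\sigma\Big)\Big]-nw(\theta)\Big\}.
\]
The maximum is attained at $\hat\theta_\sigma$. The choice $\theta=T$ and the convexity of $\ell$ give
\[
-nw(T)\le M(\sigma)\le\max_{\theta\in F}\Big\{-\sum_i\ell'(\zeta_i)f_\theta(Z_i)-nw(\theta)\Big\}+\sum_i\ell'(\zeta_i)f_T(Z_i).
\]
The right-hand side does not depend on $\sigma$. Its first term has nonpositive expectation by \eqref{thin}. Its second term has expectation $0$, since $T$ and the $\zeta_i$ are independent of the sample.

As a maximum of finitely many $C^1$ functions, $M$ is locally Lipschitz. Where it is differentiable, its derivative is that of any function attaining the maximum. So for almost all $\sigma$,
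\begin{align*}
M'(\sigma)&=\sum_i\big[\ell(\zeta_i)-\ell(\zeta_i+\delta_i)+\delta_i\ell'(\zeta_i+\delta_i)\big]\\
&=\sum_i\int_0^{\delta_i}s\,\ell''(\zeta_i+s)\,ds\ \ge\ \frac1{12}\sum_i(\delta_i^2\wedge1)\one\{|\zeta_i|\le2\}.
\end{align*}
Integrate over $\sigma$, take expectations, and use the symmetry in $i$.
\end{proof}

Next we measure how much information is needed to describe $f_T$ at accuracy $\sigma$. With $I(\cdot\,;\cdot)$ denoting mutual information, set
\begin{equation}\label{rate}
r(\sigma):=\inf\Big\{I(T;W)+n\,\E\Big[P\ln\Big(1+\frac{(f_T-g_W)^2}{\sigma^2}\Big)\Big]\Big\}.
\end{equation}
The infimum is over all finite-dimensional random vectors $W$ jointly distributed with $T$, and all real functions $g_y(z)$ which are jointly Borel in $(y,z)$.

\begin{lemma}\label{distortion}
$\int_0^\infty r(\sigma)\,d\sigma\le C\,n\,\E[w(T)]$.
\end{lemma}
\begin{proof}
The function $r$ is nonincreasing. Its integral is finite, as we see from the choice $g=0$ and $\int_0^\infty\ln(1+x^2/\sigma^2)\,d\sigma=\pi|x|$. We shall show
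\begin{equation}\label{recursion}
r(\sigma/16)\le12\,r(\sigma)+2^{13}\err(\sigma).
\end{equation}
Integration then gives $16\int r\le12\int r+2^{13}\int\err$, and Lemma \ref{area} completes the proof.

Let $(W,g)$ be admissible in \eqref{rate}, and denote the second summand there by $D$. We take the $Z_i,\zeta_i$ independent of $(T,W)$. Let $\eta$ be uniform on $[-1,1]$ and independent of everything else, and put
\[
W':=\big(W,\eta,(Z_i,X_i)_{i<n}\big).
\]
For $z\in\R^d$ let $\tilde\theta(z)$ be the estimator \eqref{estimator}, computed from the first $n-1$ observed pairs and the artificial pair $(z,\,g_W(z)-\sigma\eta)$. Let $g'_{W'}(z)$ be the point of $[g_W(z)-\sigma,\,g_W(z)+\sigma]$ nearest to $f_{\tilde\theta(z)}(z)$. We test $(W',g')$ in the definition of $r(\sigma/16)$.

\emph{Information.} The relative entropy between two Cauchy laws of scale $\sigma$ whose centers differ by $x$ is $\ln(1+x^2/(4\sigma^2))$. This follows from the Poisson integral $\E[\ln(1+(\zeta_1+t)^2)]=\ln(4+t^2)$. Compare the conditional law of $(X_i)_{i<n}$ with the product of the Cauchy laws centered at $g_W(Z_i)$. The chain rule gives
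\[
I(T;W')=I(T;W)+I\big(T;(X_i)_{i<n}\mid W,\eta,(Z_i)_{i<n}\big)\le I(T;W)+D.
\]

\emph{Distortion.} Put $u:=(f_T-g_W)(Z_n)/\sigma$ and $u':=(f_T-g'_{W'})(Z_n)/\sigma$. As $Z_n$ is independent of $(T,W')$, we have $D=n\E[\ln(1+u^2)]$, and we must bound $n\E[\ln(1+256u'^2)]$.

If $|u|>1$, then $|u'|\le2|u|$ and
\[
\ln(1+256u'^2)\le10\ln2+\ln(1+u^2)\le11\ln(1+u^2).
\]
If $|u|\le1$, then $f_T(Z_n)$ lies in the interval onto which we projected. With $\tilde\delta:=(f_{\tilde\theta(Z_n)}-f_T)(Z_n)/\sigma$ we get $|u'|\le|\tilde\delta|\wedge2$, and so
\[
\ln(1+256u'^2)\le2^{10}(\tilde\delta^2\wedge1).
\]

The artificial response at $Z_n$ equals $f_T(Z_n)-\sigma(u+\eta)$. Condition on $T$, $W$, the whole sample and $\zeta_1,\dots,\zeta_{n-1}$. Then $\tilde\delta$ is the same function of $u+\eta$ as $\delta_n$ is of $\zeta_n$. For $|u|\le1$ the density of $u+\eta$ is at most $\frac12\one_{[-2,2]}$. The Cauchy density is at least $1/(5\pi)>1/16$ on $[-2,2]$. Hence
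\[
n\,\E\big[(\tilde\delta^2\wedge1)\one\{|u|\le1\}\big]\le8\err(\sigma).
\]
Altogether $r(\sigma/16)\le I(T;W)+12D+2^{13}\err(\sigma)$, which proves \eqref{recursion}.
\end{proof}

For functions $f,g$ put $\varphi_\sigma(f,g):=nP\big((f-g)^2/\sigma^2\wedge1\big)$. Its square root is a pseudometric. For a probability $m$ on $F$ let
\[
\Lambda_\sigma(m,\theta):=-\ln\sum_{\vartheta\in F}m(\vartheta)\exp\big(-\varphi_\sigma(f_\theta,f_\vartheta)\big).
\]

\begin{lemma}\label{measure}
There is a probability $m$ on $F$ such that
\[
\sum_{j\in\Z}2^{-j}\Lambda_{2^{-j}}(m,\theta)\le C\,n\,w(\theta)\quad\text{for all }\theta\in F.
\]
\end{lemma}
\begin{proof}
Let $(W,g)$ be admissible in \eqref{rate}, and let $T'$ be a conditionally independent copy of $T$ given $W$. Then $T'$ has distribution $\mu$, and $I(T;T')\le I(T;W)$. The Gibbs variational inequality, applied to the law of $T'$ given $T$, yields
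\[
\E[\Lambda_\sigma(\mu,T)]\le I(T;T')+\E[\varphi_\sigma(f_T,f_{T'})]\le I(T;W)+4\E[\varphi_\sigma(f_T,g_W)].
\]
Since $x\wedge1\le\ln(1+x)/\ln2$ for $x\ge0$, we obtain $\E[\Lambda_\sigma(\mu,T)]\le6r(\sigma)$. By Lemma \ref{distortion}, for every $\mu$ the expression
\[
\sum_{\theta\in F}\mu(\theta)\Big(\int_0^\infty\Lambda_\sigma(m,\theta)\,d\sigma-Cnw(\theta)\Big)
\]
is nonpositive at $m=\mu$. It is linear in $\mu$ and convex in $m$. It is also continuous in $m$, because $0\le\Lambda_\sigma(m,\theta)\le\max_{\vartheta}\varphi_\sigma(f_\theta,f_\vartheta)$, which is integrable in $\sigma$. The minimax theorem provides one $m$ for which it is nonpositive for all $\mu$. Finally, $\Lambda_\sigma$ is nonincreasing in $\sigma$, so the sum in the statement is at most twice the integral.
\end{proof}

\subsection{Construction of the chain}

We abbreviate $d_j(\theta,\vartheta):=\varphi_{2^{-j}}(f_\theta,f_\vartheta)$, so that $d_j\le4d_{j-1}$. The next lemma replaces measures by nets and removes the restriction to finite sets.

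\begin{lemma}\label{nets}
There are maps $\pi_j:\Theta_o\to\Theta_o$ and $L_j:\Theta_o\to]0,\infty[$ $(j\in\Z)$ with $\pi_jo=o$ such that, for all $j$ and $\theta$,
\begin{gather*}
\sum_{l\in\Z}2^{-l}L_l(\theta)\le Cnw(\theta),\qquad L_j(o)\le L_j(\pi_j\theta)\le L_j(\theta),\\
d_j(\theta,\pi_j\theta)\le16L_j(\theta),\qquad\sum_{\vartheta\in\pi_j(\Theta_o)}e^{-3L_j(\vartheta)}\le1.
\end{gather*}
\end{lemma}
\begin{proof}
Exhaust $\Theta_o$ by finite sets $F_N$, with measures $m_N$ from Lemma \ref{measure}. Along a diagonal subsequence, $\Lambda_{2^{-j}}(m_N,\theta)$ converges to some $\bar\Lambda_j(\theta)$ for all $j$ and $\theta$. By Fatou's lemma, $\sum_j2^{-j}\bar\Lambda_j(\theta)\le Cnw(\theta)$. Let $L_j(\theta)$ be the least integer multiple of $nw(o)2^{j-|j|}$ which strictly exceeds $\bar\Lambda_j(\theta)\vee\bar\Lambda_j(o)$. The first claim follows.

Fix $j$ and omit it from the notation. The values of $L$ lie in a discrete set, so we can well-order $\Theta_o$ by nondecreasing $L$, starting with $o$. We keep a point $\theta$ if $d(\theta,\vartheta)>16L(\theta)$ for all points $\vartheta$ kept earlier, and then we put $\pi\theta:=\theta$. Otherwise $\pi\theta$ is an earlier kept point which violates this inequality. Only the last claim remains to be shown.

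Take finitely many kept points, among them $o$. For large $N$ the measure $m:=m_N$ satisfies
\begin{equation}\label{soft}
x_\theta:=e^{-L(\theta)}\le\sum_\vartheta m(\vartheta)e^{-d(\theta,\vartheta)}
\end{equation}
at each of them. The balls $B_\theta:=\{\vartheta\mid d(\theta,\vartheta)\le4L(\theta)\}$ are disjoint, by the triangle inequality for $\sqrt d$. From \eqref{soft} we get $x_\theta\le m(B_\theta)+(1-m(B_\theta))x_\theta^4$, so that
\[
m(B_\theta)\ge\frac{x_\theta-x_\theta^4}{1-x_\theta^4}\ge\frac34x_\theta,\qquad\text{and hence}\qquad\sum_\theta x_\theta\le\frac43.
\]
The largest of the $x_\theta$ is $x_o$. If $x_o\le5/6$, then $\sum_\theta x_\theta^3\le25/27$. Otherwise every $\theta\ne o$ has $x_\theta<1/2$, and on $B_\theta$ we have $d(o,\cdot)\ge4L(\theta)\ge\ln16$. In this case \eqref{soft} gives
\[
1-x_o\ge\frac{15}{16}\sum_{\theta\ne o}m(B_\theta)\ge\frac{45}{64}\sum_{\theta\ne o}x_\theta\ge\sum_{\theta\ne o}x_\theta^3.
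\]
In both cases $\sum_\theta x_\theta^3\le1$.
\end{proof}

\begin{proposition}\label{chain}
Under \eqref{hyp} there is a weighted chain whose sum $H$ satisfies
\[
J_n(\theta)+P|f_\theta-H_\theta|\le Cw(\theta)\quad\text{for all }\theta\in\Theta_o.
\]
\end{proposition}
\begin{proof}
Fix $\theta$ and put $a_j:=f_{\pi_j\theta}$. As $j\to-\infty$ we have $L_j(\theta)\to0$. So eventually $e^{-3L_j(\pi_j\theta)}$ and $e^{-3L_j(o)}$ both exceed $1/2$, which forces $\pi_j\theta=o$ and $a_j=0$. Define
\[
h_j:=(a_j-a_{j-1})\,\one\big\{|a_l-a_{l-1}|\le3\cdot2^{-l}\text{ for all }l\le j\big\},\qquad g_{j-2,\theta}:=h_j.
\]
Then $|g_{j,\theta}|\le2^{-j}$ and $g_{j,o}=0$.

\emph{Weights.} The function $h_j$ is determined by the string $(\pi_l\theta)_{l\le j}$. Give this string the mass $\prod_{l\le j}e^{-3L_l(\pi_l\theta)}$. Finitely many distinct strings are already distinguished on a finite set of indices, so by Lemma \ref{nets} the total mass is at most $1$. Let $q_{j-2}(g)$ be the total mass of the strings which produce $g$. Then $\ln(1/q_{j-2}(h_j))\le3\sum_{l\le j}L_l(\theta)$, and therefore
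\[
\sum_j2^{-j}\ln\frac1{q_j(g_{j,\theta})}\le24\sum_l2^{-l}L_l(\theta)\le Cnw(\theta).
\]

\emph{Second moments.} From $|h_j|\le|a_j-a_{j-1}|\wedge3\cdot2^{-j}$ we get
\[
n4^jPh_j^2\le9\,d_j(\pi_j\theta,\pi_{j-1}\theta)\le C\big(L_j(\theta)+L_{j-1}(\theta)\big).
\]
Multiply by $2^{-j}$ and sum. Together with the estimate for the weights, this proves $J_n(\theta)\le Cw(\theta)$.

\emph{Remainder.} Fix $z$. If $|f_\theta(z)-a_j(z)|\le2^{-j}$ for all $j$, no increment is suppressed at $z$, and $H_\theta(z)=f_\theta(z)$. Otherwise there is a least $k$ at which this inequality fails, because it holds for all sufficiently negative $j$. Then $\sum_{j<k}h_j(z)=a_{k-1}(z)$, and
\[
|f_\theta(z)-H_\theta(z)|\le2^{-k+1}+\sum_{j\ge k}3\cdot2^{-j}=8\cdot2^{-k}.
\]
Consequently
\[
nP|f_\theta-H_\theta|\le8\sum_k2^{-k}\,nP\big(|f_\theta-a_k|>2^{-k}\big)\le8\sum_k2^{-k}d_k(\theta,\pi_k\theta)\le Cnw(\theta).\qedhere
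\]
\end{proof}

\subsection{Separating gains from losses}

\begin{lemma}\label{gains}
Let $w:\Theta_o\to]0,\infty[$ be minimal at $o$. Let the functions $R_\theta$ $(\theta\in\Theta_o)$ satisfy $R_o=0$, $P|R_\theta|\le w(\theta)$ and $\E[\sup_{\theta\in\Theta_o}\{(P-P_n)R_\theta-w(\theta)\}]\le0$. Then
\[
\E\Big[\sup_{\theta\in\Theta_o}\{P_nR_\theta^--6w(\theta)\}\Big]\le2w(o).
\]
\end{lemma}
\begin{proof}
By monotone convergence we may suppose that $\Theta_o$ is finite, and we order it. Put $\bar w:=2nw$. Inequality \eqref{thin} for the functions $R_\theta-PR_\theta$ gives
\begin{equation}\label{partial}
\E\Big[\max_\theta\Big\{-\sum_{i\le k}R_\theta(Z_i)-\bar w(\theta)\Big\}\Big]\le0\qquad(k\le n).
\end{equation}
For $0\le k\le n$ let $\theta_k$ be the first maximizer of $\sum_{i\le k}R^-_\theta(Z_i)-3\bar w(\theta)$. Let $M_k$ be the expected maximum, and put $w_k:=\E[\bar w(\theta_k)]$. Then $M_k\ge-3\bar w(o)$ and $w_k\ge w_0=\bar w(o)$.

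Suppose that $R^+_{\theta_k}(Z_i)>0$ for some $i\le k$. Deleting the $i$-th summand leaves the value at $\theta_k$ unchanged and raises no other value. So $\theta_k$ is also the first maximizer computed without $Z_i$. The latter maximizer is independent of $Z_i$ and is distributed like $\theta_{k-1}$. Hence
\[
\E\Big[\sum_{i\le k}R^+_{\theta_k}(Z_i)\Big]\le k\,\E\big[PR^+_{\theta_{k-1}}\big]\le w_{k-1}.
\]
Inserting $\theta_k$ in \eqref{partial}, we find
\[
M_k+3w_k=\E\Big[\sum_{i\le k}R^-_{\theta_k}(Z_i)\Big]\le w_k+w_{k-1}.
\]
Thus $2w_k\le w_{k-1}+3\bar w(o)$, and induction gives $w_k\le3\bar w(o)$. We conclude that $M_n\le w_{n-1}-2w_n\le\bar w(o)$. Division by $n$ yields the claim.
\end{proof}

\subsection{Proofs of the results from Section \ref{sec:neutral}}\label{sub:final}

Throughout this subsection $f_\theta:=G_\theta-PG_\theta$ and $f_o:=0$. Every decomposition \eqref{decomp} satisfies
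\begin{equation}\label{direct}
(P-P_n)G_\theta\le(P-P_n)H_\theta+PU_\theta+P_nV_\theta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
The upper estimate in 1) follows from \eqref{Dn}, \eqref{direct} and Lemma \ref{chaining}. For the remaining claims we may assume $D_n(G)<\infty$.

In 2) let $\Gamma<\infty$. By Lemma \ref{chaining},
\[
\E\Big[\sup_{\theta\in\Theta_o}(P-P_n)R_\theta\Big]\le D_n(G)+C\Gamma.
\]
So Lemma \ref{gains} applies with every constant $w>D_n(G)+(C+1)\Gamma$. It gives $\E[\sup_\theta P_nR^-_\theta]\le8w$, which proves 2).

Condition \eqref{hyp} holds for every constant $w>D_n(G)$. Proposition \ref{chain} and Lemma \ref{weighted}, 2) provide $H$ with
\[
\gamma_n(H)+\sup_\theta P|f_\theta-H_\theta|\le Cw.
\]
Take $b_\theta=PG_\theta$, $U_\theta=(f_\theta-H_\theta)^+$ and $V_\theta=(f_\theta-H_\theta)^-$. By 2) and \eqref{Dn} we obtain $K_n(G)\le Cw$. Let $w$ decrease to $D_n(G)$.
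\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
We have
\[
(v(c)-\hat v_n(c))^+=\sup_{\theta\in\Theta_o}\big\{(P-P_n)G_\theta-\Delta(\theta)\big\}.
\]
The upper estimate therefore follows from \eqref{absolute}, \eqref{direct} and Lemma \ref{weighted}, 1).

For the lower estimate we may suppose that the error is finite. Let $\varepsilon>\E[|\hat v_n(c)-v(c)|]$. Then \eqref{hyp} holds with $w:=\varepsilon+\Delta$. Take the chain from Proposition \ref{chain} and put $R:=f-H$, so that $J_n(\theta)+P|R_\theta|\le C_1w(\theta)$ with a universal constant $C_1$. By \eqref{hyp} and Lemma \ref{weighted}, 1), the assumptions of Lemma \ref{gains} hold for $R$ and the function $(1+C_1)w$. With $U=R^+$ and $V=R^-$ we arrive at
\[
\E\Big[\sup_{\theta\in\Theta_o}\big\{J_n(\theta)+PU_\theta+P_nV_\theta-(7C_1+6)w(\theta)\big\}\Big]\le2(1+C_1)\varepsilon.
\]
Hence $K_{n,C}\le C\varepsilon$ for $C=9C_1+8$, and the claim follows as $\varepsilon$ decreases.
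\end{proof}

\begin{proof}[Proof of Corollary \ref{tight}]
We omit $c$ from the notation. Let $Z'_1,\dots,Z'_n$ be a second, independent sample, with empirical measure $P'_n$ and SAA value $\hat v'_n$. Replacing $Z_i$ by $Z'_i$ changes $\hat v_n$ by at most $(\xi(Z_i)+\xi(Z'_i))/n$.

1) Exchange each pair $Z_i,Z'_i$ independently with probability $1/2$. This does not alter the joint distribution. As a function of the exchanges, $\hat v_n-\hat v'_n$ is centered and has bounded differences, whose squares sum to at most $8(P_n+P'_n)\xi^2/n$. McDiarmid's inequality gives
\[
\mathbb P\big(|\hat v_n-\hat v'_n|>t,\ (P_n+P'_n)\xi^2\le6\tau^2\big)\le2\exp\big(-nt^2/(24\tau^2)\big).
\]
The event $\{|\hat v'_n-v|\le4\cE_n(G),\ P'_n\xi^2\le4\tau^2\}$ is independent of the first sample. By Markov's inequality it has probability at least $1/2$. Hence
\[
\mathbb P\big(|\hat v_n-v|>4\cE_n(G)+t,\ P_n\xi^2\le2\tau^2\big)\le4\exp\big(-nt^2/(24\tau^2)\big),
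\]
and Theorem \ref{main} yields 1).

2) Sufficiency follows from Theorem \ref{main} and Markov's inequality. For necessity take the bounded cost $c(\theta)=-PG_\theta$. By the Efron--Stein inequality, the variance of $\sqrt n\,(\hat v_n-v)$ is at most $2\tau^2$. A uniformly tight sequence with bounded variances is bounded in $L^1$. So $D_n(G)\le\E[|\hat v_n-v|]=O(n^{-1/2})$, and Theorem \ref{main} completes the proof.
\end{proof}

\end{document}
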